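# How Large Must a Linear Predictive State Be? Matching Exponents for Kalman Filters

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear predictive state representation (PSR) predicts the distribution of the future as a linear function of its state. We determine what this linearity costs for a linear-Gaussian controlled system with $n$ states. Let $\rho_i$ be the canonical correlations between past and future under white Gaussian actions, let $I$ be the predictive information, and let $\Psi$ be the largest value over time of $I+\sum_i\rho_i^2\log(1/\rho_i)$.

We prove that the smallest PSR matching $H$-step trajectories within total variation $\varepsilon\le 1/4$ has log-dimension $\Theta(\Psi)$, up to additive terms polylogarithmic in $n$, $H$ and $1/\varepsilon$. The constant factor tends to 1 as the correlations become weak. The upper bound is a single model with valid probabilities that works for all policies satisfying a sub-Gaussian condition. The lower bound allows arbitrary features and state updates, provided the predicted distribution is linear in the state.

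A POMDP needs at least $\exp(\frac16\sum_i\rho_i-O(\sqrt n))$ states. At fixed horizon and accuracy, some Kalman filters therefore have PSRs of polynomial dimension but need $\exp(\Omega(\sqrt n))$ POMDP states.

## 1 Introduction

| Model | Predicted law linear in the state | Log of state dimension |
|---|:-:|:-:|
| Kalman filter | × | $\log n$ |
| Linear predictive state, any features and filter | ✓ | $\Theta(\Psi)$ |
| **PSR with valid probabilities** | ✓ | $\Theta(\Psi)$ |
| **Same, as $\max_i\rho_i\to0$** | ✓ | $(1+o(1))\Psi$ |
| POMDP | ✓ | $\ge\frac16\sum_i\rho_i-O(\sqrt n)$ |

*Table 1: Size needed to approximate a linear-Gaussian system in total variation under white Gaussian actions. The three middle rows omit polylogarithmic additive terms.*

Predictive state models describe a controlled system through predictions of its observable future. Hefny, Downey and Gordon (2018) give a common framework for learning them, and two of its instances are very different. The Kalman filter stores a few expected features and relies on knowing the form of the distribution. A kernel PSR embeds the whole conditional distribution and needs no such knowledge. Their RFF-PSR makes the second approach practical by projecting the embedding onto a finite-dimensional subspace.

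This leaves open how large the subspace has to be. Kernel approximation bounds do not settle the matter: they concern particular features, and a small error in a kernel norm need not be a small error in distribution. Exact rank does not settle it either, since it is already infinite for a scalar Kalman filter. We answer the question for Kalman filters with inputs, where the two kinds of model can be compared directly.

There are three difficulties. First, a lower bound must hold for every choice of features, including features that cancel one another or concentrate on rare events. Second, a good subspace at each time does not by itself give a recursive model with non-negative predictions and controlled error under feedback. Third, neither natural candidate for the exponent is correct. For weak correlations, predictive information is too small by an unbounded factor, and Wyner's common information is too large by an unbounded factor.

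Our contributions are the following:

1. We prove upper and lower bounds on PSR dimension whose exponents match up to a constant, and asymptotically for weak correlations, apart from polylogarithmic terms (Section 4).
2. We attain the upper bound with an explicit PSR built from Gaussian kernel features (Section 5).
3. We give a lower bound for POMDPs that separates them exponentially from PSRs on Kalman filters (Sections 4 and 6).
4. We show that the gap above predictive information persists for independent copies of finite systems with positive probabilities and a dependent past and future (Section 4).

All of these results concern representation. We do not propose a new learning algorithm.

## 2 Related Work

PSRs (Littman, Sutton and Singh 2001; Singh, James and Rudary 2004) and observable operator models (Jaeger 2000) contain finite latent-state models, and the containment is strict. Glasser et al. (2019) prove further separations for exact representation. Boots, Gretton and Gordon (2013) extend PSRs to Hilbert spaces. Predictive linear-Gaussian models (Rudary, Singh and Wingate 2005) are compact, but their predicted densities are non-linear in the state.

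A POMDP expresses the law of past and future as a mixture of product distributions. For many independent copies of a pair, the growth rate of the smallest approximating mixture is the common information of Wyner (1975). For a Gaussian pair it equals $\operatorname{artanh}\rho$ (Xu, Liu and Chen 2016). A PSR allows *signed* combinations of products. To our knowledge, the order of the corresponding exponent for Gaussians was not known.

Our upper bound uses square roots of probabilities. This idea underlies norm-observable operator models (Zhao and Jaeger 2010) and quantum models of processes (Gu et al. 2012; Sundar and Elliott 2026). Ambainis et al. (2003) used it to separate quantum from classical approximate sampling of disjoint sets exponentially. Our PSR–POMDP separation is a Gaussian, controlled counterpart of theirs. Summing truncation errors over time is standard for matrix product states (Verstraete and Cirac 2006), and the features we truncate are the Taylor features of Cotter, Keshet and Srebro (2011).

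Our lower bound uses a bounded test orthogonal to low-degree polynomials, as in the pattern matrix method (Sherstov 2011). Klartag and Regev (2011) use hypercontractivity on the sphere for communication lower bounds, and Daniely (2017) uses dimensions of spherical harmonics for depth separation. One of our steps is a restricted-range inequality of the kind studied by Mhaskar and Saff (1985). Malykhin (2024) relates $L^1$ widths to matrix rigidity. The main new point here is an $L^1$ lower bound that holds against all subspaces and loses nothing in the leading exponent for weak correlations.

## 3 Formulation

We write $h_t=(a_{1:t-1},o_{1:t-1})$ for the history and call $(a_{t:H},o_{t:H})$ the future. The norm $\|\cdot\|_1$ of a signed measure is its total absolute mass, and total variation distance is half of this norm. Logarithms are natural, and $L=\log(n+2)$.

### 3.1 Model Definition

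The system is a possibly time-varying Kalman filter in innovations form:

$$
o_t=C_tm_t+D_ta_t+e_t,\qquad m_{t+1}=F_tm_t+B_ta_t+K_to_t,\qquad m_1=0. \tag{1}
$$

Here $m_t\in\mathbb R^n$, and $e_t$ is standard Gaussian and independent of $(h_t,a_t)$. Every centered linear-Gaussian state-space model with non-singular innovation covariances has this form after rescaling its observations. We denote the density of $o_t$ by $p_t(o\mid m,a)$.

**Definition 1.** A **PSR** of dimension $r$ consists of vectors $q,b\in\mathbb R^r$ and measurable $r\times r$ matrix functions $W_t(a,o)$. It assigns the density

$$
\hat p(o_{1:H}\mid \mathbf{do}(a_{1:H}))=b^\top W_H(a_H,o_H)\cdots W_1(a_1,o_1)\,q .
$$

It is **valid** if this gives a probability distribution on trajectories under every policy. Its **error** under a policy is the total variation distance between its trajectory measure and that of (1).

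Let $\pi_0$ be the blind policy with independent standard Gaussian actions, and let $\Sigma_t$ be the covariance of $m_t$ under $\pi_0$. Because actions are unbounded, we limit how far a test policy may drive the state.

**Definition 2.** For $\kappa\ge1$, a policy is **$\kappa$-moderate** if

$$
\mathbb E\,e^{u^\top m_t}\le\kappa\, e^{u^\top\Sigma_tu/2}\qquad\text{for all } u \text{ and } t .
$$

The class contains $\pi_0$ and every blind policy with independent, centered action coordinates in $[-1,1]$. It also contains linear feedback policies that do not increase the state covariances, and every policy whose trajectory likelihood ratio to $\pi_0$ is at most $\kappa$.

Our lower bounds apply to a more permissive notion than a PSR.

**Definition 3.** The **width** $w(X;Y)$ is the least dimension of a space $V$ of finite signed measures such that

$$
\mathbb E\,\min_{v\in V}\big\|\Pr[Y\in\cdot\mid X]-v\big\|_1\le\tfrac12 .
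$$

We write $w_t$ for the width of history and future at time $t$ under $\pi_0$.

The definition places no restriction on how the state is computed from the history. A PSR of dimension $r$ with error at most $1/4$ under $\pi_0$, valid or not, has $r\ge w_t$. Indeed, its trajectory density has the form $\sum_{j\le r}\alpha_j(\text{history})\beta_j(\text{future})$, and we can take $V$ to be the integrable elements of the span of the $\beta_j$.

### 3.2 Canonical Correlations

Define $G_{H+1}=0$ and

$$
G_t=C_t^\top C_t+F_t^\top G_{t+1}F_t. \tag{2}
$$

Let $s_{t,i}\ge0$ be the eigenvalues of $\Sigma_tG_t$, and put $\rho_{t,i}=\sqrt{s_{t,i}/(1+s_{t,i})}$.

These are the canonical correlations between history and future under $\pi_0$. To see this, restart the filter from zero at time $t$ and stack its prediction residuals into a vector $y$. Then $y=Om_t+e_{t:H}$, where $O^\top O=G_t$. Together with the independent future actions, $y$ is an invertible linear function of the future. Take orthonormal eigenvectors $u_i$ of $O\Sigma_tO^\top$ with eigenvalues $s_{t,i}>0$, and set

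$$
X_i=\frac{u_i^\top Om_t}{\sqrt{s_{t,i}}},\qquad Y_i=\frac{u_i^\top y}{\sqrt{1+s_{t,i}}}. \tag{3}
$$

The pairs $(X_i,Y_i)$ are independent and jointly Gaussian, with standard marginals and correlations $\rho_{t,i}$. We define

$$
I_t=\frac12\sum_i\log\frac1{1-\rho_{t,i}^2},\qquad
\Psi_t=I_t+\sum_i\rho_{t,i}^2\log\frac1{\rho_{t,i}},\qquad
\Psi=\max_t\Psi_t .
$$

The predictive information $I_t$ is the mutual information between history and future.

## 4 Theoretical Guarantees

**Theorem 4.** *Let $0<\varepsilon\le1/4$. Let $r$ be the least dimension of a valid PSR with error at most $\varepsilon$ for system (1) under every $\kappa$-moderate policy.*

*(a) There are absolute constants $c,C>0$ such that*

$$
c\,\Psi-CL^3\;\le\;\log r\;\le\;7\Psi+CL\log(\kappa H/\varepsilon).
$$

*(b) For every $\eta\in(0,1)$ there are $\rho_\eta,C_\eta>0$ such that, if all $\rho_{t,i}\le\rho_\eta$, then*

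$$
(1-\eta)\Psi-C_\eta L^3\;\le\;\log r\;\le\;(1+\eta)\Psi+C_\eta L\log(\kappa H/\varepsilon).
$$

*Both lower bounds hold with $\max_t w_t$ in place of $r$.*

For weak correlations, then, requiring a linear recursion, non-negative predictions and accuracy across moderate policies costs nothing in the leading exponent. Requiring a finite latent state can cost much more.

**Theorem 5.** *If a POMDP with $M$ hidden states and arbitrary time-varying kernels has error at most $1/4$ for system (1) under $\pi_0$, then for every $t$,*

$$
\log M\ge\frac16\Big(\sum_i\rho_{t,i}-9\sqrt n\Big)-7 .
$$

The method behind Theorem 4 also applies outside the Gaussian case.

**Proposition 6.** *Let $X,Y$ be dependent variables on finite sets, with all joint probabilities positive. There is $c>0$, depending on their law, such that $n$ independent copies satisfy*

$$
\log w(X^n;Y^n)\ge n\,\big(I(X;Y)+c\big)
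$$

*for all large $n$.*

Proofs are in the appendices.

## 5 Predictive State Models With Square-Root Features

We first give an exact linear recursion for square roots of densities. We then truncate it and square it.

### 5.1 An Exact Recursion

Choose a matrix $Z_t$ of full row rank with $Z_t^\top Z_t=G_t/4$ and $Z_t\Sigma_tZ_t^\top=\operatorname{diag}(s_{t,i})/4$. For $z=Z_tm$, define a vector in $\ell^2$, indexed by multi-indices $\alpha$:

$$
\phi_t(m)_\alpha=e^{-|z|^2/2}\frac{z^\alpha}{\sqrt{\alpha!}},
\qquad\text{so that}\qquad
\langle\phi_t(m),\phi_t(m')\rangle=e^{-(m-m')^\top G_t(m-m')/8}.
$$

These are unit vectors, and their span is dense by uniqueness of power series. At time $H+1$ the feature is the scalar 1.

For each action $a$, consider the map

$$
\phi_t(m)\;\longmapsto\;\Big(o\mapsto\sqrt{p_t(o\mid m,a)}\;\phi_{t+1}(F_tm+B_ta+K_to)\Big).
$$

This map preserves inner products. For states $m$ and $m'$, the product of the two square roots integrates to $e^{-|C_t(m-m')|^2/8}$. The next states differ by $F_t(m-m')$ whatever $a$ and $o$ are. The two factors combine by (2).

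The map therefore extends to a linear isometry $U_t(a):\ell^2\to L^2(do;\ell^2)$. Since $a\mapsto U_t(a)\xi$ is continuous for each $\xi$, we may use versions that are jointly measurable in $(a,o)$. Having an isometry for *each* action is what allows feedback at test time.

### 5.2 Truncation

**Algorithm 1: Constructing a PSR from a Kalman filter**

**Input:** system (1), $\kappa$, $\varepsilon$, and $\eta\in(0,1/2]$.

1. Set $\delta=\varepsilon^2/(4H)$ and
$$
\omega_{t,i}=\log\Big(1+\frac1{\max(s_{t,i},1/n)}\Big),\qquad
\Theta_t=\frac{1+\eta}{1-\eta}\cdot\frac{\Psi_t}2+\frac L\eta\log\frac\kappa\delta .
$$
2. Let $\Pi_t$ project onto the coordinates $\Lambda_t=\{\alpha:\sum_i\omega_{t,i}\alpha_i\le\Theta_t\}$.
3. On the range of $\Pi_t$, define the matrices
$$
M_t(a,o)\,\xi=\Pi_{t+1}\big(U_t(a)\xi\big)(o),\qquad
E_t(a)=\mathrm{Id}-\int M_t(a,o)^\top M_t(a,o)\,do .
$$
4. Use a state $(Q,x)$ consisting of a matrix and a scalar, initially $(\phi_1(0)\phi_1(0)^\top,\,0)$. With $\gamma$ the standard Gaussian density, set
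$$
W_t(a,o)(Q,x)=\Big(M_t(a,o)\,Q\,M_t(a,o)^\top,\;\gamma(o)\big[x+\operatorname{tr}(QE_t(a))\big]\Big).
$$

**Output:** this PSR, with readout $b(Q,x)=\operatorname{tr}Q+x$.

Since $U_t(a)$ is an isometry, $E_t(a)\succeq0$. Hence $Q\succeq0$ and $x\ge0$ throughout. Integrating an update over $o$ preserves $\operatorname{tr}Q+x$ for every action, so the PSR is valid. Its dimension is at most $\max_t|\Lambda_t|^2+1$.

## 6 Examples and Discussion

Consider the delay system $o_t=\sqrt s\,a_{t-1}+e_t$ in $\mathbb R^n$, with $a_0=0$ and with $H\ge2$, $\kappa$ and $\varepsilon$ fixed. It has $n$ canonical correlations equal to $\rho=\sqrt{s/(1+s)}$.

- For fixed $\rho\in(0,1)$, the smallest PSR has dimension $e^{\Theta(n)}$.
- For $\rho=n^{-\beta}$ with $0<\beta<1/2$, we get $\log r=(\beta+o(1))\,n^{1-2\beta}\log n$. The predictive information is only $(\frac12+o(1))\,n^{1-2\beta}$, while POMDPs need $\log M=\Omega(n^{1-\beta})$.
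- For $\rho=10/\sqrt n$, a PSR of dimension $n^{O(1)}$ suffices, while every POMDP needs at least $e^{\sqrt n/6-7}$ states.

The separation does not require vector observations. The scalar system $o_t=\sqrt s\,a_{t-n}+e_t$, with $H=2n$ and $\rho=10/\sqrt n$, has a PSR of dimension $n^{O(\log n)}$ and the same POMDP lower bound.

**Random features and refinement.** Suppose an RFF-PSR has a $p$-dimensional state, and its predictions are converted to a distribution on the future by a linear map. If the average total variation error at time $t$ under $\pi_0$ is at most $1/4$, then $p\ge w_t$. This holds for every kernel and after any refinement. The bound does not apply to predicting only a few means, or to non-linear decoders such as the Gaussian density of a Kalman filter.

**Quantum memory.** A model that evolves an $N\times N$ density matrix by completely positive maps is a PSR of dimension $N^2$. Algorithm 1 is such a model with $N=\max_t|\Lambda_t|+1$. In the setting of Theorem 4(b), the optimal $\log N$ therefore lies between $(1-\eta)\Psi/2$ and $(1+\eta)\Psi/2$, up to the same additive terms.

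## 7 Conclusion

For linear-Gaussian systems, the log-dimension of the smallest linear predictive state has the order of $I+\sum_i\rho_i^2\log(1/\rho_i)$, up to polylogarithmic terms. For weak correlations, squared Gaussian kernel features attain the optimal leading exponent. We have not determined the exact constant at a fixed correlation, and for POMDPs we have proved only a lower bound. A matching characterization for non-linear systems also remains open.

## A Proof of the Upper Bounds in Theorem 4

We bound the mass removed by one truncation, propagate the error through time, and count the features kept.

**Lemma A.1 (Discarded mass).** *Under a $\kappa$-moderate policy, $\mathbb E\|(\mathrm{Id}-\Pi_t)\phi_t(m_t)\|^2\le\delta$.*

*Proof.* We omit the subscript $t$. The squared entries of $\phi(m)$ are the probabilities of a vector $\alpha$ with independent $\mathrm{Poisson}(z_i^2)$ coordinates. We must therefore bound $\Pr[\sum_i\omega_i\alpha_i>\Theta]$.

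Put $\theta=\eta/L$ and $c_i=e^{\theta\omega_i}-1$. Since $\omega_i\le L$ and $s_i\omega_i\le1$, we have $c_i\le(1+\eta)\theta\omega_i$ and $c_is_i/2\le\eta$. Introduce independent standard Gaussians $g_i$ and apply Definition 2 conditionally on them:

$$
\mathbb E\,e^{\theta\sum_i\omega_i\alpha_i}
=\mathbb E\,e^{\sum_ic_iz_i^2}
=\mathbb E\,e^{\sum_i\sqrt{2c_i}\,g_iz_i}
\le\kappa\prod_i\Big(1-\frac{c_is_i}2\Big)^{-1/2}
\le\kappa\exp\Big(\theta\,\frac{1+\eta}{1-\eta}\sum_i\frac{\omega_is_i}4\Big).
$$

Next, $\omega_i\le2\log(1/\rho_i)$ and $\rho^2\log(1/\rho^2)\le1-\rho^2$. Hence

$$
\frac{\omega_is_i}2\le\frac{\rho_i^2\log(1/\rho_i)}{1-\rho_i^2}\le\rho_i^2\log\frac1{\rho_i}+\frac{\rho_i^2}2 .
$$

Summing gives $\sum_i\omega_is_i/4\le\Psi_t/2$. Markov's inequality and the choice of $\Theta$ finish the proof. ∎

**Lemma A.2 (Error propagation).** *The PSR of Algorithm 1 has error at most $\varepsilon$ under every $\kappa$-moderate policy $\pi$.*

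*Proof.* Give the histories at time $t$ the measure $\prod_{u<t}\pi(da_u\mid h_u)\,do_u$. The true law has density $P_t=\prod_{u<t}p_u(o_u\mid m_u,a_u)$ with respect to it. Define

$$
\xi_t=\sqrt{P_t}\,\phi_t(m_t),\qquad
\tilde\xi_t=M_{t-1}(a_{t-1},o_{t-1})\cdots M_1(a_1,o_1)\,\phi_1(0).
$$

Then $\xi_1=\tilde\xi_1$. As functions of $o_t$,

$$
\xi_{t+1}-\tilde\xi_{t+1}=(\mathrm{Id}-\Pi_{t+1})\xi_{t+1}+\Pi_{t+1}U_t(a_t)(\xi_t-\tilde\xi_t).
$$

The two terms are orthogonal. In $L^2$ of the history measures, Lemma A.1 and the isometry property give

$$
\|\xi_{t+1}-\tilde\xi_{t+1}\|^2\le\delta+\|\xi_t-\tilde\xi_t\|^2 .
$$

At time $H+1$ both functions are scalar and have norm at most 1. The true density is $\xi_{H+1}^2$, and the PSR density is at least $\tilde\xi_{H+1}^2$. Both densities integrate to 1, so by Cauchy–Schwarz the error is at most

$$
\int\big|\xi_{H+1}^2-\tilde\xi_{H+1}^2\big|\le2\sqrt{H\delta}=\varepsilon. \qquad\blacksquare
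$$

It remains to count the features:

$$
|\Lambda_t|\le e^{\Theta_t}\sum_\alpha e^{-\sum_i\omega_{t,i}\alpha_i}
=e^{\Theta_t}\prod_i\big(1+\max(s_{t,i},1/n)\big)\le e^{\Theta_t+2I_t+1}.
$$

Therefore

$$
\log r\le\max_t\Big[\frac{1+\eta}{1-\eta}\Psi_t+4I_t\Big]+\frac{2L}\eta\log\frac{4\kappa H}{\varepsilon^2}+3 .
$$

Taking $\eta=1/2$ proves the upper bound in (a). If all $\rho_{t,i}\le\bar\rho\le1/2$, then

$$
I_t\le\sum_i\rho_{t,i}^2\le\frac{\Psi_t}{\log(1/\bar\rho)}. \tag{4}
$$

Taking $\bar\rho$ small and rescaling $\eta$ proves the upper bound in (b). ∎

## B Proof of the Lower Bounds in Theorem 4

The argument has three steps. We first bound the width from below using any bounded test whose integral operator is small. We then construct such a test for a group of equal weak correlations. Finally, we multiply the tests of different groups.

We use two elementary facts.

- **Processing.** Applying separate Markov kernels to $X$ and to $Y$ cannot increase $w(X;Y)$. On the $Y$ side, apply the kernel to $V$. On the $X$ side, use convexity of the distance to $V$.
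- **Products.** For $1\le p\le2$, the $L^p\to L^2$ norm of a tensor product of integral operators is at most the product of their norms. This follows from Minkowski's integral inequality.

### B.1 Tests Bound the Width

**Lemma B.1.** *Let $(X,Y)$ have marginals $\mu,\nu$ and density $R$ with respect to $\mu\otimes\nu$. Let $|\varphi|\le1$ and $\mathbb E\varphi(X,Y)\ge3/4$. Let $0\le\eta\le1/4$ and $1/p=1-\eta$. If the operator $Tf(x)=\int\varphi(x,y)f(y)\,d\nu(y)$ has norm at most $\lambda$ from $L^p(\nu)$ to $L^2(\mu)$, then*

$$
w(X;Y)^{1/2+\eta}\ge\frac1{32\lambda}.
$$

*Proof.* Let $V$ attain the width $w$. By passing to absolutely continuous parts, we may assume $V\subset L^1(\nu)$. Let $v_x\in V$ be closest to $R(x,\cdot)$. Since $0\in V$, we have $\|v_x\|_1\le2$.

By Auerbach's lemma, $V$ has a basis of unit vectors $f_j$ whose coordinate functionals have norm 1. Thus $|v|\le\|v\|_1\sum_j|f_j|$ for all $v\in V$. The set $A=\{\sum_j|f_j|\le8w\}$ satisfies $\nu(A^c)\le1/8$, and

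$$
\|v_x1_A\|_p\le\|v_x\|_1^{1-\eta}\,\|v_x1_A\|_\infty^\eta\le2(8w)^\eta .
$$

The functions $T(v1_A)$ with $v\in V$ form a subspace of $L^2(\mu)$ of dimension at most $w$. Let $(g_j)$ be an orthonormal basis of it. Outside a single null set of $x$, Cauchy–Schwarz gives

$$
|T(v_x1_A)(x)|\le2\lambda(8w)^\eta\Big(\sum_jg_j(x)^2\Big)^{1/2}.
$$

We also have

$$
\mathbb E[\varphi(X,Y)\mid X=x]\le\Pr[Y\notin A\mid X=x]+\|R(x,\cdot)-v_x\|_1+|T(v_x1_A)(x)| .
$$

Combining these inequalities and averaging gives $\frac34\le\frac18+\frac12+2\lambda(8w)^\eta\sqrt w$. The claim follows because $8^\eta\le2$. ∎

**Corollary B.2.** $\log w_t\ge I_t/2-11$.

*Proof.* Use the variables (3). The variable $\log R(X,Y)$ has mean $I_t$ and variance $\sum_i\rho_{t,i}^2\le2I_t$. Put $\ell=I_t-\sqrt{8I_t}$ and $\varphi=1\{R\ge e^\ell\}$. Chebyshev's inequality gives $\mathbb E\varphi\ge3/4$.

For each $y$, Markov's inequality gives $\mu\{x:R(x,y)\ge e^\ell\}\le e^{-\ell}$. Hence $\|T\|_{1\to2}\le e^{-\ell/2}$. Lemma B.1 with $\eta=0$ yields $\log w_t\ge\ell-7\ge I_t/2-11$. ∎

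### B.2 A Test for Weak Correlations

We use the following standard facts about the sphere $S^{d-1}$, $d\ge3$, with its uniform probability measure (Dai and Xu 2013).

1. The inner product of two independent points has density proportional to $(1-\tau^2)^{(d-3)/2}$.
2. An operator with kernel $\varphi(\langle u,v\rangle)$ acts as a scalar on the space $\mathcal H_j$ of degree-$j$ harmonics. The scalar is the integral of $\varphi$ against a degree-$j$ polynomial under this density.
3. The dimension of $\mathcal H_j$ is non-decreasing in $j$, and is at least $\binom{d+j-2}{j}\ge(d/j)^j$ for $j\ge2$.
4. The orthonormal polynomials for the weight $(1-\tau^2)^\alpha$, $\alpha\ge0$, satisfy $\tau P_j=b_{j+1}P_{j+1}+b_jP_{j-1}$, where
$$
b_j^2=\frac{j(j+2\alpha)}{(2j+2\alpha)^2-1}.
$$

Gaussian hypercontractivity states that $\|f\|_q\le(q-1)^{j/2}\|f\|_2$ for $q\ge2$ and polynomials of degree at most $j$ (Janson 1997). The same inequality holds on the sphere for $f\in\mathcal H_j$: extend $f$ homogeneously and factor out the radial moments, using $\|\,|g|^j\|_q\ge\|\,|g|^j\|_2$ for a Gaussian vector $g$.

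**Lemma B.3.** *For $0<\eta<1/10$ and $1/p=1-\eta$, there are $\rho_0,A_0>0$ with the following property. Let $X,Y\in\mathbb R^d$ consist of $d$ independent standard Gaussian pairs of correlation $\rho\le\rho_0$, where $d$ is odd and $d\rho^2\ge A_0\log(d+2)$. Then there is a function $\varphi$ with $|\varphi|\le1$, whose operator $T$ on the sphere satisfies*

$$
\mathbb E\,\varphi\Big(\frac{\langle X,Y\rangle}{|X||Y|}\Big)\ge1-\frac{48}{\eta^2d\rho^2},
\qquad
\|T\|_{p\to2}\le\rho^{(1-6\eta)d\rho^2/2}.
$$

*Proof.* Set

$$
a=(1-\eta)\rho,\qquad k=\big\lceil(1-5\eta)d\rho^2/2\big\rceil,\qquad\ell=\big\lfloor\eta d\rho^2/2\big\rfloor .
$$

For large $A_0$ we have $2\le k\le d\rho^2$ and

$$
\frac{2(k+\ell)}{d-2}\le(1-3\eta)\rho^2\le(1-\eta)a^2. \tag{5}
$$

*Step 1: weighted polynomials of degree below $k$ have little mass beyond $a$.* Let $\deg q<k$ and $f=q\,(1-\tau^2)^{(d-3)/2}$. Norms in this step refer to Lebesgue measure on $[-1,1]$.

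With $\alpha=d-3$, Fact 4 gives $b_j^2\le j/(2(d-2))$. For this weight, multiplication by $\tau$ therefore has squared norm at most $2(k+\ell)/(d-2)$ on polynomials of degree below $k+\ell$. Applying this $\ell$ times and using (5),

$$
\int_a^1|f|\le a^{-\ell}\|\tau^\ell f\|_2\le(1-\eta)^{\ell/2}\|f\|_2 .
$$

Since $d$ is odd, $f$ is a polynomial of degree below $2d$. Its Legendre expansion gives $\|f\|_\infty\le2d\|f\|_2$. Together with $\|f\|_2^2\le\|f\|_1\|f\|_\infty$, this gives $\|f\|_2\le2d\|f\|_1$. For large $A_0$ we have $2d(1-\eta)^{\ell/2}\le1/2$, and hence

$$
\int_a^1|f|\le\int_{-1}^a|f|. \tag{6}
$$

*Step 2: the test.* By (6), the functional $f\mapsto-\int_a^1f$ has norm at most 1 on these functions, viewed as a subspace of $L^1[-1,a]$. By Hahn–Banach, it is integration against a function bounded by 1. Let $\varphi$ equal this function on $[-1,a)$ and equal 1 on $[a,1]$. By Facts 1 and 2, $T$ vanishes on $\mathcal H_j$ for all $j<k$.

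The normalized inner product is at least $a$ whenever $\langle X,Y\rangle\ge(1-\eta/2)d\rho$ and $|X|^2,|Y|^2\le(1+\eta/2)d$. Each of these three variables has variance at most $2d$. By Chebyshev's inequality, the conditions fail with total probability at most $24/(\eta^2d\rho^2)$. This proves the bound on $\mathbb E\varphi$.

*Step 3: the operator norm.* The Hilbert–Schmidt norm of $T$ is at most 1, so its eigenvalue on $\mathcal H_j$ has modulus at most $(\dim\mathcal H_j)^{-1/2}$. By Step 2 and Fact 3,

$$
\|T\|_{2\to2}\le(k/d)^{k/2}\le\rho^k .
$$

Let $J=\lceil k/\eta\rceil\le2k/\eta$, and let $\Pi$ project onto harmonics of degree at most $J$. The exponent dual to $p$ is $1/\eta$. Duality and hypercontractivity give

$$
\|\Pi\|_{p\to2}\le\sum_{j\le J}\eta^{-j/2}\le2\eta^{-k/\eta},
\qquad\text{so}\qquad
\|T\Pi\|_{p\to2}\le2\eta^{-k/\eta}\rho^k .
$$

The remainder $T-T\Pi=(\mathrm{Id}-\Pi)T$ has $L^1\to L^2$ norm at most 1 and $L^2\to L^2$ norm at most $(J/d)^{J/2}$. If $\rho\le\eta/2$, then $J/d\le\rho$. Riesz–Thorin interpolation, with weight $2\eta$ on the second bound, gives

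$$
\|T-T\Pi\|_{p\to2}\le(J/d)^{\eta J}\le\rho^k .
$$

For small enough $\rho_0$, it follows that $\|T\|_{p\to2}\le(3\eta^{-1/\eta}\rho)^k\le\rho^{(1-\eta)k}$. Finally, $(1-\eta)k\ge(1-6\eta)d\rho^2/2$. ∎

### B.3 Combining the Groups

Fix $t$ and $\eta\in(0,1/10)$, and take $\rho_0,A_0$ from Lemma B.3. Put

$$
S=\sum_{i:\,\rho_{t,i}\le\rho_0}\rho_{t,i}^2\log(1/\rho_{t,i}).
$$

We process the pairs (3) in three steps, none of which increases the width.

1. Keep only correlations in $[1/(n+2),\rho_0]$. This removes at most 1 from $S$.
2. Add independent Gaussian noise to each $Y_i$ and rescale, so that its correlation is rounded down to a power of $1-\eta$. Each term of $S$ keeps at least a fraction $(1-\eta)^2$ of its value. The pairs now form at most $3L/\eta$ groups of equal correlation, each with $\log(1/\rho)\le2L$.
3. Delete one pair from each group of even size. Then delete every group whose size $d$ and correlation $\rho$ satisfy $d\rho^2<L\max(A_0,576/\eta^3)$. This removes at most $C_\eta L^3$ from the sum.

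In each remaining group, replace both vectors by their directions. Let $\varphi$ be the product of the tests from Lemma B.3. The groups are independent, and the threshold in step 3 ensures $\mathbb E\varphi\ge3/4$. By the product rule, the operator norm is at most $\lambda$, where

$$
\log(1/\lambda)\ge\tfrac12(1-6\eta)(1-\eta)^2S-C_\eta L^3 .
$$

After enlarging $C_\eta$, Lemma B.1 gives

$$
\log w_t\ge(1-10\eta)S-C_\eta L^3. \tag{7}
$$

If no group remains, (7) follows from $w_t\ge1$.

For part (a), take $\eta=1/20$. Since $\sum_i\rho_{t,i}^2\le2I_t$,

$$
\Psi_t\le S+\big(1+2\log(1/\rho_0)\big)I_t .
$$

Combining (7) with Corollary B.2 gives $\log w_t\ge c\Psi_t-CL^3$.

For part (b), suppose all correlations are at most $\bar\rho\le\rho_0$. Then $S=\Psi_t-I_t$. By (4), we have $S\ge(1-\eta)\Psi_t$ when $\bar\rho$ is small. Substitute this into (7), maximize over $t$, and rescale $\eta$. ∎

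## C Proof of Theorem 5

Use the variables (3), of dimension $d\le n$. Let $P$ be their law and $\gamma$ their common standard Gaussian marginal. Under $\pi_0$, the history and future of the POMDP are independent given its hidden state. It therefore induces a law $\hat P=\sum_{j\le M}c_j\,\mu_j\otimes\nu_j$ within total variation $1/4$ of $P$.

Put $b=\sum_i\rho_{t,i}-6\sqrt d$. We may assume $b>0$, since otherwise the claim is trivial. By Chebyshev's inequality, the event $E=\{\langle x,y\rangle\ge b\}$ has $P(E^c)\le1/16$.

By Lebesgue decomposition and Markov's inequality, there is a set $A$ with $\gamma(A^c)\le1/16$ on which the first marginal of $\hat P$ is at most $16\gamma$. Choose $B$ in the same way for the second marginal. Then $\hat P(E\cap(A\times B))\ge9/16$.

Components with $c_j<1/(16M)$ have total weight at most $1/16$. Hence some component has $c_j\ge1/(16M)$ and gives $E\cap(A\times B)$ probability at least $1/2$. Condition its two factors on $A$ and $B$ respectively. This gives measures $\mu,\nu\le512M\gamma$ with $(\mu\otimes\nu)(E)\ge1/2$.

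Let $S_\mu$ be the second-moment matrix of $\mu$, with eigenvalues $\lambda_i$, and put $\ell=\log(512M)$. The centered Gaussian maximizes entropy for given second moments, so

$$
\ell\ge\mathrm{KL}(\mu\,\|\,\gamma)\ge\frac12\sum_i(\lambda_i-1-\log\lambda_i)\ge\frac14\sum_i(\lambda_i-2)_+ .
$$

Thus $\|S_\mu\|_F\le2\sqrt d+4\ell$, and the same holds for $S_\nu$. It follows that

$$
\frac{b^2}2\le\mathbb E_{\mu\otimes\nu}\langle x,y\rangle^2=\operatorname{tr}(S_\mu S_\nu)\le(2\sqrt d+4\ell)^2 .
$$

Therefore $\sum_i\rho_{t,i}\le9\sqrt d+6\log(512M)$. The theorem follows because $d\le n$ and $\log512<7$. ∎

## D Proof of Proposition 6

Let $R>0$ be the density of $(X,Y)$ with respect to the product $\mu\otimes\nu$ of its marginals. For non-negative $f(x)$ and $g(y)$ with $\|f\|_2=\|g\|_{4/3}=1$,

$$
f\,R^{3/4}g=(f^2R)^{1/4}\,(g^{4/3}R)^{1/2}\,(f^2g^{4/3})^{1/4}.
$$

Each expression in parentheses integrates to 1, so by Hölder's inequality the left side integrates to at most 1. Equality would make the three expressions equal. Since $R>0$, this would force $f$ and $g$ to be constant, and then $R=1$, contrary to dependence. By compactness, the operator with kernel $R^{3/4}$ has $L^{4/3}\to L^2$ norm $\lambda_1<1$.

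Put $\ell=nI(X;Y)-n^{2/3}$ and $\varphi=1\{R^{\otimes n}\ge e^\ell\}$. Chebyshev's inequality gives $\mathbb E\varphi\ge3/4$ for large $n$. Since $0\le\varphi\le e^{-3\ell/4}(R^{\otimes n})^{3/4}$, the operator of $\varphi$ has norm at most $e^{-3\ell/4}\lambda_1^n$. Lemma B.1 with $\eta=1/4$ gives

$$
\log w(X^n;Y^n)\ge nI(X;Y)+\tfrac43\,n\log(1/\lambda_1)-n^{2/3}-O(1).
$$

The proposition holds with $c=\log(1/\lambda_1)$. ∎
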